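# THE GALE–KUHN–TUCKER DUALITY THEOREM FOR CONVEX CONES

Claude

*Autonomous unpublished manuscript*

Gale, Kuhn, and Tucker [1951] formulated linear programming with a matrix as the unknown optimum. They proved that the maximal matrices for one system of linear inequalities are the minimal matrices for the transposed system. We determine what becomes of this theorem, in finite dimensions, when the first system is replaced by an arbitrary convex cone, the second by its adjoint cone, and the ordering orthants by arbitrary proper cones.

Two amendments make the theorem true for every convex cone (Theorem 2). One allows an arbitrarily small error in the objective inequality. The other disregards "degenerate" improvements, which in the entrywise order are those with both a zero row and a zero column. In the original linear setting the amendments change no solution. We also find all monotone orderings for which the amended theorem holds (Theorem 7).

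For closed cones, the two unamended problems are solvable together, and their solution sets have the same closure (Theorems 4 and 5). They can nevertheless show a gap that is impossible for scalars and vectors: a maximal matrix of the first problem may lie below a different, minimal matrix of the second, even when both are strictly feasible. The possible gaps are exactly the nonzero degenerate matrices, and any nonpolyhedral proper cone can be used to produce all of them (Theorem 6).

## 1. NOTATION AND THREE LEMMAS

A cone is *proper* if it is closed, convex, pointed, and has interior points. Fix proper cones $Y\subset\mathbb R^q$ and $V\subset\mathbb R^p$, with dual cones $Y^*$ and $V^*$. Transposes are marked by primes. We use four kinds of vectors:

| letters | ordering cone | fixed interior vector |
|---|---|---|
| $y$ | $Y$ | $e$ |
| $v$ | $V$ | $f$ |
| $b,r,w$ | $Y^*$ | $g$ |
| $a,s,z$ | $V^*$ | $h$ |

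A vector is $\geqq0$ if it lies in its cone, $\gneqq0$ if it is also nonzero, and $>0$ if it is interior. The set $\{y\geqq0:g'y=1\}$ and its three analogues are compact.

For a $p\times q$ matrix, $E\geqq0$ means that $v'Ey\ge0$ whenever $v\geqq0$, $y\geqq0$, and $E\gneqq0$ adds that $E\ne0$. If $E\gneqq0$ and $y>0$, then $Ey\gneqq0$. Call $E\geqq0$ *degenerate* if
$$Ey=0\quad\text{and}\quad E'v=0\qquad\text{for some } y\gneqq0,\ v\gneqq0 .$$
Write $\Delta\succ D$ if $\Delta-D$ is $\geqq0$ and not degenerate. For instance, $ag'\succ0$ and $hb'\succ0$ when $a\gneqq0$, $b\gneqq0$. If $p=1$ or $q=1$, the relations $\succ$ and $\gneqq$ agree.

Let $K$ be a convex cone of pairs $(y,z)$, containing the origin. Its *adjoint* [Rockafellar, 1970, Section 39] is
$$K^\#=\{(v,w): v'z\le w'y\ \text{ for all }(y,z)\in K\}.$$
We consider six properties of a $p\times q$ matrix $D$.

(1) $z\geqq Dy$ for some $(y,z)\in K$ with $y>0$.

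(2) $w\leqq D'v$ for some $(v,w)\in K^\#$ with $v>0$.

(1a) For each $\varepsilon>0$, $\ z\geqq Dy-\varepsilon h$ for some $(y,z)\in K$ with $y\geqq e$.

(2a) For each $\varepsilon>0$, $\ w\leqq D'v+\varepsilon g$ for some $(v,w)\in K^\#$ with $v\geqq f$.

(1\*) $w\lneqq D'v$ for no $(v,w)\in K^\#$ with $v\geqq0$.

(2\*) $z\gneqq Dy$ for no $(y,z)\in K$ with $y\geqq0$.

By *transposition* we mean replacing $K$ by $\{(v,-w):(v,w)\in K^\#\}$ and $D$ by $-D'$, and exchanging $Y,e,g$ with $V,f,h$. If $K$ is closed, the bipolar theorem shows that the new adjoint is $\{(y,-z):(y,z)\in K\}$. Transposition then exchanges (1), (1a), (1\*) with (2), (2a), (2\*).

**LEMMA 1:** *Properties* (1a) *and* (1\*) *are equivalent. They follow from* (1)*, and they imply* (1) *if $K,Y,V$ are polyhedral. For closed $K$ the same holds of* (2a), (2\*), (2).

PROOF: Suppose $(v,w)$ violates (1\*), and put $b=D'v-w\gneqq0$. A pair $(y,z)$ as in (1a) gives
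$$0<b'e\le b'y\le v'(Dy-z)\le\varepsilon v'h,$$
which is impossible for small $\varepsilon$.

Suppose instead that (1a) fails for some $\varepsilon$. The convex cone $\{(y,z-Dy):(y,z)\in K\}$ then misses the open convex set $\{(y,a):y>e,\ a>-\varepsilon h\}$. So some nonzero form $b'y+v'a$ is nonpositive on the first set and nonnegative on the second. The second condition gives $b\geqq0$, $v\geqq0$, and $b'e\ge\varepsilon v'h$, whence $b\ne0$. The first gives $(v,D'v-b)\in K^\#$. Thus (1\*) fails.

Scaling shows that (1) implies (1a). In the polyhedral case, the numbers $\varepsilon$ for which the system in (1a) is solvable form a projection of a polyhedron. This set is closed, so (1a) implies (1). The last assertion follows by transposition. ∎

**LEMMA 2:** *Let $K$ be closed, let $D$ have property* (2\*)*, and let $D_n\to D$. Suppose that $(y_n,z_n)\in K$, $y_n\geqq0$, $a_n\geqq0$, and*
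$$z_n-D_ny_n-a_n\to0,\qquad |y_n|=O(1+|a_n|).$$
*Then $a_n\to0$.*

PROOF: Otherwise there is a subsequence on which $|a_n|$ is bounded away from zero and $(y_n,a_n)/|a_n|$ tends to some $(y,a)$. Then $(y,Dy+a)\in K$ with $y\geqq0$ and $a\gneqq0$, contrary to (2\*). ∎

The third lemma collects standard facts about a barrier function [compare Güler, 1996].

**LEMMA 3:** *On the interior of a proper cone $\Gamma\subset\mathbb R^n$ there is a smooth, strictly concave function $\beta$ that tends to $-\infty$ at the boundary and satisfies $\beta(\xi)\le\mathrm{const}+\log|\xi|$. Its gradient $\xi^\flat$ is interior to $\Gamma^*$, satisfies $\xi'\xi^\flat=1$, and obeys*
$$\eta'\zeta\le n\,(\eta'\xi^\flat)(\zeta'\xi)\qquad(\eta\in\Gamma,\ \zeta\in\Gamma^*).$$

PROOF: Let $\chi(\xi)=\int_{\Gamma^*}\exp(-\xi'\omega)\,d\omega$. This function is smooth and homogeneous of degree $-n$, and it tends to infinity at the boundary. Moreover, $\log\chi$ is strictly convex and $-\nabla\log\chi$ is interior to $\Gamma^*$ [Faraut and Korányi, 1994, Section I.3]. Put $\beta=-n^{-1}\log\chi$. Concavity and the identity $\beta(\tau\xi)=\beta(\xi)+\log\tau$ give the upper bound and $\xi'\xi^\flat=1$.

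For $\tau\ge0$, integrate the nonnegative function $(\eta'\omega)\exp(-\xi'\omega)/\chi(\xi)$ over $\Gamma^*$ and over its subset $\Gamma^*+\tau\zeta$. This gives
$$n\,\eta'\xi^\flat\ \ge\ \exp(-\tau\zeta'\xi)\,\bigl(n\,\eta'\xi^\flat+\tau\,\eta'\zeta\bigr).$$
Equality holds at $\tau=0$, and the right derivative there yields the last assertion. ∎

## 2. CONVEX PROGRAMMING PROBLEMS

The first three problems carry those of Gale, Kuhn, and Tucker over to $K$ without change. The other two are the amended forms.

**PROBLEM 1:** *Find $D$ with property* (1) *such that no $\Delta\gneqq D$ has property* (1).

**PROBLEM 2:** *Find $D$ with property* (2) *such that no $\Delta\lneqq D$ has property* (2).

**PROBLEM 3:** *Find $D$ with properties* (1) *and* (2).

**PROBLEM 1a:** *Find $D$ with property* (1a) *such that no $\Delta\succ D$ has property* (1a).

**PROBLEM 2a:** *Find $D$ with property* (2a) *such that no $\Delta\prec D$ has property* (2a).

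The chief example is a *conic program*, given by matrices $A,B,C$ and proper cones $X,U$:
$$K=\{(y,Cx):x\in X,\ By-Ax\in U\}.\tag{3}$$
Call it *strictly feasible* if $By-Ax\in\operatorname{int}U$ for some $y$ and $x\in X$, and $A'u-C'v\in\operatorname{int}X^*$ for some $v$ and $u\in U^*$. The second condition bounds $x$ in terms of $(y,Cx)$, so $K$ is closed. The first gives, by the Lagrange multiplier theorem under Slater's condition,
$$K^\#=\{(v,B'u):u\in U^*,\ A'u-C'v\in X^*\}.\tag{4}$$
If $X$ and $U$ are polyhedral, then $K$ is polyhedral and (4) holds by Farkas's lemma. When $X,U,Y,V$ are orthants, Problems 1–3 are precisely those of 1951.

For other conic programs, $K^\#$ may exceed the right side of (4), and our theorems concern $K^\#$. Describing it explicitly is the subject of exact scalar duality, as in Ramana [1997] and Hu [2026]. The difficulties treated here are of another kind, since they persist when (4) holds.

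When $q=1$ and $Y=\mathbb R_+$, Problem 1 asks for the efficient points of $\{z:(1,z)\in K\}$, and Problem 3 for those supported by some $v>0$. This vector case has a large literature.

- For linear constraints, Isermann [1978] gave a dual with a condition of the form (2\*). Hamel, Heyde, Löhne, Tammer, and Winkler [2004] and Boț, Grad, and Wanka [2012] obtained complete duality for pointed closed convex ordering cones, which need not even have interior points.
- For nonlinear constraints, an efficient point may lack positive prices [Kuhn and Tucker, 1951]. Duality is therefore usually stated for properly or weakly efficient points [Boț, Grad, and Wanka, 2009].
- Density of the positively supported points goes back to Arrow, Barankin, and Blackwell [1953] and Hartley [1978]. Contractibility of the efficient set is due to Peleg [1972] and Luc [1985].

Properties (1a) and (2a) adapt the asymptotic feasibility of Duffin [1956]. The linear matrix problem was taken up again by Corley [1984]. We know of no earlier treatment of nonpolyhedral $K$ with $p,q\ge2$, which is our main concern.

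## 3. DUALITY

We first restate Problems 1 and 2, by the argument that Gale, Kuhn, and Tucker used for their Theorem 1.

**THEOREM 1:** *Let $K$ be closed. Then $D$ solves Problem 1 exactly when it has properties* (1) *and* (2\*)*, and it solves Problem 2 exactly when it has properties* (2) *and* (1\*).

PROOF: If $\Delta\gneqq D$ has property (1), then $z\geqq\Delta y\gneqq Dy$, so $D$ lacks (2\*). Conversely, let $D$ have (1) and lack (2\*). Adding the two pairs concerned gives $(y,Dy+a)\in K$ with $y>0$ and $a\gneqq0$. Then $D+ag'/g'y\succ D$ has property (1). Transposition gives the second assertion. ∎

**THEOREM 2 (duality theorem):** *Let $K$ be any convex cone. A matrix solves Problem 1a if and only if it solves Problem 2a. The common solutions are the matrices with both properties* (1a) *and* (2a).

PROOF: By Lemma 1, both problems depend only on $K^\#$. We may therefore replace $K$ by its closure and use (1\*), (2\*) interchangeably with (1a), (2a). We prove two assertions.

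(A) *If $E\geqq0$, $D$ has* (2\*)*, and $D+E$ has* (1\*)*, then $E$ is degenerate.*

Property (1a) of $D+E$ provides $(y_n,z_n)\in K$ with $y_n\geqq e$ and
$$a_n:=z_n-Dy_n+h/n\ \geqq\ Ey_n .$$
Suppose that $Ey\ne0$ for all $y\gneqq0$. By compactness there is $\gamma>0$ with $f'Ey\ge\gamma g'y$ on $Y$. Hence
$$f'a_n\ge\gamma g'y_n\ge\gamma g'e>0 .$$
The first inequality gives $|y_n|=O(|a_n|)$, so $a_n\to0$ by Lemma 2. This contradicts the positive lower bound. Thus $Ey=0$ for some $y\gneqq0$.

After transposition, $-(D+E)'$ has (2\*) and $-(D+E)'+E'$ has (1\*). The same argument then gives $E'v=0$ for some $v\gneqq0$.

(B) *If $D$ has* (1\*) *but not* (2\*)*, then $D+ag'$ has* (1\*) *for some $a\gneqq0$. If $D$ has* (2\*) *but not* (1\*)*, then $D-hb'$ has* (2\*) *for some $b\gneqq0$.*

For the first statement, take $(y,Dy+a)\in K$ with $y\geqq0$ and $a\gneqq0$, scaled so that $g'y<1$. Suppose $(v,w)$ violates (1\*) for $D+ag'$. Then
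$$v'Dy+v'a\le w'y\le v'Dy+(v'a)(g'y),$$
so $v'a=0$. Hence $(D+ag')'v=D'v$, and $(v,w)$ violates (1\*) for $D$, a contradiction. The second statement is the transpose of the first.

By (A), a matrix with both properties solves both problems. By (B), a solution of either problem has both properties. ∎

Let $T$ be the common solution set of Problems 1a and 2a. Let $S_1,S_2,S_3$ be the solution sets of Problems 1, 2, 3.

**COROLLARY:** *For closed $K$ we have $S_3=S_1\cap S_2$ and $S_1\cup S_2\subset T$. If $K,Y,V$ are polyhedral, the four sets coincide.*

PROOF: Combine Theorems 1 and 2 with Lemma 1. ∎

Thus Theorem 2 contains the duality theorem of 1951. For the unamended problems, it is enough that $K$ alone be polyhedral. The separation step below is the one used for vectors by Boț, Grad, and Wanka [2012].

**THEOREM 3:** *If $K$ is polyhedral, then $S_1=S_2=S_3$ for all proper cones $Y,V$.*

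PROOF: Let $D\in S_1$. By Theorem 1, $(y_0,Dy_0)\in K$ for some $y_0>0$. Adding a large multiple of this pair to any $(y,z)\in K$ makes $y\geqq0$ and leaves $z-Dy$ unchanged. By (2\*), the cone $N=\{z-Dy:(y,z)\in K\}$ therefore misses the compact convex set $\{a\geqq0:f'a=1\}$.

Since $N$ is polyhedral, it is closed, and strict separation gives $v>0$ that is nonpositive on $N$. Then $(v,D'v)\in K^\#$, so $D\in S_3$. Transposition gives $S_2\subset S_3$. ∎

## 4. EXISTENCE AND APPROXIMATION

We now pass from an arbitrary matrix to a solution of Problem 3 by solving one scalar convex program. The conditions needed are
$$y>0\ \text{ for some }(y,z)\in K,\qquad v>0\ \text{ for some }(v,w)\in K^\#.\tag{5}$$

**THEOREM 4 (existence theorem):** *Let $K$ be closed. Each of the five problems has a solution if and only if* (5) *holds. In that case formula* (8) *below defines a matrix $J(D,t)\in S_3$ that depends continuously on an arbitrary matrix $D$ and a number $t>0$.*

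PROOF: A solution of any of the problems lies in $T$, so it has (1a) and (2a). These imply (5).

Assume (5). Using the functions of Lemma 3 for $Y$ and for $V^*$, both written $\beta$, maximize
$$\Phi=\lambda+t\beta(y)+t\beta(s)$$
over $y>0$, $s>0$, and real $\lambda$, subject to
$$g'y=1,\qquad (y,\ Dy+\lambda h+s)\in K .$$

*The maximizer.* The first half of (5) gives a feasible triple, with $\lambda$ sufficiently negative. The second half gives $(v_0,w_0)\in K^\#$ with $v_0>0$ and $h'v_0=1$. Every feasible triple satisfies
$$\lambda+v_0's\le(w_0-D'v_0)'y\le\mathrm{const},$$
and so $\Phi\le\mathrm{const}-v_0's+t\log|s|$. A lower bound on $\Phi$ therefore bounds $s$. Each of the three terms of $\Phi$ is then bounded above, and hence also below. This confines $(y,s,\lambda)$ to a compact subset of the region $y>0$, $s>0$, locally uniformly in $(D,t)$. So a maximizer exists, and it is unique by strict concavity in $(y,s)$.

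Let $(D_n,t_n)\to(D,t)$ with $t>0$. If $(y,s,\lambda)$ is feasible for $D$, then $(y,s+(D-D_n)y,\lambda)$ is feasible for $D_n$ when $n$ is large. Consequently the maximizers for $(D_n,t_n)$ stay in a compact set of the kind just described, and all their limit points are maximizers for $(D,t)$. The maximizer is thus continuous in $(D,t)$.

*The prices.* At the maximizer put
$$z=Dy+\lambda h+s,\qquad v=ts^\flat>0,\qquad r=ty^\flat>0,\qquad \kappa=\lambda+t.$$
The variation $(\lambda+\tau,\ s-\tau h)$ shows that $h'v=1$. Hence
$$g'y=h'v=1,\qquad r'y=v's=t.\tag{6}$$
Given $(\hat y,\hat z)\in K$, keep $\lambda$ fixed and replace $(y,z)$ by $(y+\tau\hat y,\ z+\tau\hat z)/(1+\tau g'\hat y)$, adjusting $s$ accordingly. The result is feasible for small $\tau\ge0$, so the derivative of $\Phi$ at $\tau=0$ is nonpositive:
$$r'\hat y-t\,g'\hat y+v'(\hat z-D\hat y)-(\lambda+t)\,g'\hat y\le0 .$$
We therefore have $(y,z)\in K$ and $(v,w)\in K^\#$, where
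$$z=Dy+(\kappa-t)h+s,\qquad w=D'v+(\kappa+t)g-r.\tag{7}$$

*The solution.* Define
$$J(D,t)=D+\kappa hg'+sg'-hr'.\tag{8}$$
By (6) and (7), $Jy=z$ and $J'v=w$. So $J$ lies in $S_3$ and solves all five problems. It is continuous because the maximizer is. ∎

*Remark:* The correction in (8) has rank at most two, like the matrix in the existence proof of Gale, Kuhn, and Tucker. The barrier, borrowed from interior point methods, lets us decide when this correction becomes small.

**THEOREM 5 (approximation theorem):** *Let $K$ be closed and satisfy* (5).

(i) *If $D\in T$, $D_n\to D$, and $t_n\to0$ with $t_n>0$, then $J(D_n,t_n)\to D$.*

(ii) *If $J(D,t)\to D$ as $t\to0$, then $D\in T$.*

(iii) *The sets $S_1,S_2,S_3,T$ have the same closure, and each is contractible.*

PROOF: (i) We show that $\kappa_n,s_n,r_n$ tend to zero. The vectors $y_n,v_n$ are bounded by (6). By splitting the sequence we may assume that $\kappa_n$ has constant sign.

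If $\kappa_n\ge0$, apply Lemma 2 to the first equation of (7), with $a_n=\kappa_nh+s_n$. Then $f'a_n\to0$, so $\kappa_n\to0$ and $s_n\to0$. The second equation now gives $D_n'v_n-w_n-r_n\to0$, and the transpose of Lemma 2 yields $r_n\to0$.

If $\kappa_n\le0$, apply the transposed lemma first, to $r_n-\kappa_ng$. This gives $r_n\to0$ and $\kappa_n\to0$, and Lemma 2 then gives $s_n\to0$.

(ii) We have
$$\kappa=v'(J-D)y,\qquad s=(J-D)y-(\kappa-t)h,\qquad r=(\kappa+t)g-(J-D)'v,$$
so all three tend to zero. Let $y_0,v_0$ be limit points of $y,v$. By (7), $(y_0,Dy_0)\in K$ and $(v_0,D'v_0)\in K^\#$. Pairing these with $(v,w)$ and $(y,z)$ gives $r'y_0\le\kappa+t$ and $v_0's\le t-\kappa$. Hence $|\kappa|\le t$ for every $t$.

Let $(\hat y,D\hat y+a)\in K$ with $\hat y\geqq0$, $a\geqq0$. Pairing with $(v,w)$ gives $v'a\le2t\,g'\hat y$. By Lemma 3,
$$f'a\le p\,(a's^\flat)(f's)\le2p\,(g'\hat y)(f's)\to0 .$$
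So $a=0$, which proves (2\*).

Likewise, let $(\hat v,D'\hat v-b)\in K^\#$ with $\hat v\geqq0$, $b\geqq0$. Pairing with $(y,z)$ gives $b'y\le2t\,h'\hat v$, and
$$b'e\le q\,(e'y^\flat)(b'y)\le2q\,(h'\hat v)(e'r)\to0 .$$
This proves (1\*), so $D\in T$.

(iii) By (i), $S_3$ is dense in $T$. Let $S_3\subset R\subset T$, and put $J(D,0)=D$. By (i) and Theorem 4, $J$ maps $R\times[0,1]$ continuously into $R$. Follow this homotopy by $J(\theta D,1)$, with $\theta$ decreasing from $1$ to $0$. The result contracts $R$ to the point $J(0,1)$. ∎

## 5. DUALITY GAPS

Let $K$ be closed. A matrix $E\gneqq0$ is a *gap* for $K$ if $D\in S_1$ and $D+E\in S_2$ for some $D$. In that event $D\notin S_2$ and $D+E\notin S_1$, so the unamended duality theorem fails in both directions.

**THEOREM 6:** *Every gap of a closed convex cone is degenerate; in particular, there are none if $p=1$ or $q=1$. Conversely, let $E\gneqq0$ be degenerate, and let $W$ be any proper cone that is not polyhedral. Then there is a strictly feasible conic program, with $X=Y\times\mathbb R_+$ and $U=Y\times W$, for which $0\in S_1$ and $E\in S_2$.*

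PROOF: The first assertion follows from Theorem 1 and (A).

For the converse we use a theorem of Klee [1959]: a compact convex set whose plane sections are all polygons is a polytope. A compact base of $W$ therefore has a plane section with infinitely many extreme points. These accumulate, from one side along the boundary, at some point $k$. Let $d$ be the one-sided tangent direction there. The boundary cannot begin with a segment on that side. Hence
$$k+\tau d\notin W\quad(\tau>0),\qquad \operatorname{dist}(k+\tau d,W)=o(\tau)\quad(\tau\downarrow0).\tag{9}$$
Fix $c\in\operatorname{int}W$. Let $K$ consist of the pairs $(y,\ Ex-\rho h)$ for which
$$x\in Y,\qquad\rho\ge0,\qquad y-x\in Y,\qquad (g'y)k+(g'x)d+\rho c\in W.$$
This has the form (3). The constraints hold strictly for $y=2e$, $x=e$, and large $\rho$. For $u=(u_1,u_2)\in Y^*\times W^*$,
$$A'u-C'v=\bigl(u_1-(d'u_2)g-E'v,\ \ h'v-c'u_2\bigr).$$
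This is interior to $X^*$ when $v=f$, $u_2=0$, and $u_1$ is a large multiple of $g$. So the program is strictly feasible and $K$ is closed.

Choose $y_0\gneqq0$ and $v_0\gneqq0$ with $Ey_0=0$ and $E'v_0=0$. We check the conditions of Theorem 1.

The matrix $0$ has (1), since $(e,0)\in K$. Suppose $z=Ex-\rho h\geqq0$. Multiplying by $v_0'$ gives $\rho=0$. If $x\ne0$, then $g'y\ge g'x>0$, and the last constraint contradicts (9). So $z=0$. Thus $0$ has (2\*) and belongs to $S_1$.

The matrix $E$ has (2), since $f'z\le f'Ex\le f'Ey$ on $K$. Suppose $(v,E'v-b)\in K^\#$ with $v\geqq0$, $b\geqq0$. Take $y=y_0+\tau e$ and $x=\tau e$. Since $g'y_0>0$ and $c$ is interior, (9) lets us meet the constraints with $\rho=o(\tau)$. The inequality defining $K^\#$ becomes
$$\tau v'Ee-\rho\,v'h\le\tau v'Ee-b'y_0-\tau b'e .$$
Hence $b'e\le\rho\,v'h/\tau\to0$, and $b=0$. Thus $E$ has (1\*) and belongs to $S_2$. ∎

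**COROLLARY:** *Let $Y,V$ be orthants with $p,q\ge2$, and let $W$ be a proper cone. Consider the strictly feasible conic programs in which $X$ is an orthant and $U$ is the product of an orthant with $W$. If $W$ is polyhedral, all of them have $S_1=S_2$. Otherwise, the gaps occurring among them are exactly the nonzero nonnegative matrices with a zero row and a zero column.*

PROOF: Apply Theorems 3 and 6. ∎

*Remark:* A single quadratic constraint shows the phenomenon. With $Y=V=\mathbb R^2_+$, let
$$K=\{(y,(-\rho,x)):\ y_1\ge0,\ \rho\ge0,\ 0\le x\le y_2,\ x^2\le\rho y_1\},\qquad E=\begin{bmatrix}0&0\\0&1\end{bmatrix}.$$
The argument above, with $y=(1,\tau)$, $x=\tau$, $\rho=\tau^2$, gives $0\in S_1$ and $E\in S_2$. It follows that $\delta E$ has (2\*) exactly when $\delta\ge0$, and (1\*) exactly when $\delta\le1$. On the other hand, for every real $\delta$ and every $\tau>0$ the matrix
$$\begin{bmatrix}(2\delta-1)\tau^2&-2\delta\tau\\(1-\delta)\tau&\delta\end{bmatrix}$$
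lies in $S_3$, with $y=(1,\tau)$, $z=(-\tau^2,\tau)$, $v=(1,2\tau)$, $w=(\tau^2,0)$. So the closure of $S_3$ contains the whole line $\mathbb RE$, while $T$ meets that line precisely in the segment from $0$ to $E$. In particular, $T$ is not obtained merely by taking a closure.

## 6. PROBLEMS WITH OTHER ORDERINGS

It remains to ask how much freedom there was in choosing $\succ$. By a *monotone ordering* we mean a set $\mathcal P$ of matrices $\gneqq0$ such that $\tau E+F\in\mathcal P$ whenever $E\in\mathcal P$, $\tau>0$, and $F\geqq0$. A matrix $\Delta$ is regarded as greater than $D$ when $\Delta-D\in\mathcal P$. Both $\gneqq$ and $\succ$ are of this kind.

**THEOREM 7:** *For a monotone ordering $\mathcal P$, the following are equivalent.*

(i) *For every convex cone $K$, the $\mathcal P$-maximal matrices with property* (1a) *are the $\mathcal P$-minimal matrices with property* (2a).

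(ii) *$\mathcal P$ contains $ag'$ and $hb'$ for all $a\gneqq0$ and $b\gneqq0$, and contains no degenerate matrix.*

*For every such ordering the common solution set is $T$. The largest such ordering is $\succ$.*

PROOF: Under (ii), assertions (A) and (B) identify both solution sets with $T$, just as in Theorem 2.

Assume (i). Suppose $E\in\mathcal P$ is degenerate, and take $K$ from Theorem 6. The matrix $0$ has (2a). It also has (1), so no $\Delta\lneqq0$ has (2\*). Hence $0$ is $\mathcal P$-minimal with (2a). But $E$ has (1a), so $0$ is not $\mathcal P$-maximal with (1a). This contradicts (i).

Next let $a\gneqq0$, and let $K$ be the ray through $(e,a)$. The matrix $0$ has (1a) and lacks (2a). By (i) it is not maximal, so some $E\in\mathcal P$ has (1a). For this $K$, that means $Ee\leqq a$. Choose $\gamma>0$ with $y\leqq\gamma(g'y)e$ for all $y\geqq0$. Then $E\leqq\gamma ag'$, and monotonicity gives $ag'\in\mathcal P$. Transposition gives $hb'\in\mathcal P$. ∎

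*Remark:* When $p,q\ge2$, neither amendment suffices alone. Nonzero degenerate matrices then exist, namely $ab'$ with $a$ and $b$ nonzero boundary vectors. By Theorem 7, duality fails if (1a) and (2a) are used with the ordering $\gneqq$. By the proof of Theorem 1, using (1) and (2) with the ordering $\succ$ leaves $S_1$ and $S_2$ unchanged, and Theorem 6 shows that these can differ.
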